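\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\bY}{\bm Y}
\newcommand{\by}{\bm y}
\newcommand{\bL}{\bm L}
\newcommand{\op}{o_{\Prb}}
\newcommand{\Op}{O_{\Prb}}

\title{A short proof of double robustness for win statistics\\ in individual- and cluster-randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Win statistics summarize a treatment effect by comparing pairs of participants on several event times ranked by importance. For right-censored outcomes, Fang and Li recently constructed estimators that are consistent if either the censoring models or the joint outcome models are correct. Their proof uses censoring martingales in an enlarged filtration and applies a bias formula to the two members of a pair in succession. We give an elementary proof that needs neither device. The pair contribution is the integral of the comparison rule against a product of two independent signed measures, one for each participant. Each measure is unbiased for the outcome distribution: one conditions on the outcome if the censoring model is correct, and on the censoring time if the outcome model is correct. The argument covers individual and cluster randomization, both cluster-level estimands, arbitrary dependence within clusters, and working censoring hazards that depend on the event history. It also allows the correct model to differ between the arms. Asymptotic normality then follows from standard U-statistic theory.
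\end{abstract}

\noindent\textbf{Keywords:} cluster randomization, double robustness, right censoring, signed measures, U-statistics, win ratio.

\section{Introduction}
\label{sec:intro}

Many trials record death together with less serious events such as hospitalization. The pairwise comparisons of Buyse \cite{buyse} and Pocock et al.\ \cite{pocock} respect this ranking: a treated and a control participant are compared on the most serious outcome that separates them. The net benefit, win ratio, and win odds are functions of the resulting win and loss probabilities. Right censoring leaves some comparisons undecided. Fang and Li \cite{fangli} address this problem in individual-randomized trials (IRTs) and cluster-randomized trials (CRTs) by augmenting inverse probability of censoring weighting (IPCW) for both members of each pair. Their main result, stated in Theorems 2, 4, and 5 of their paper, is that the estimators are doubly robust.

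For a single participant, augmented IPCW goes back to Robins and Rotnitzky \cite{rr}, and its double robustness is well known \cite{tsiatis}. Rubin and van der Laan \cite{rubin} treat one survival time, Ozenne et al.\ \cite{ozenne} give a martingale proof for competing risks, and Sandqvist \cite{sandqvist} derives a product formula for the bias with general event histories. With dropout at finitely many visits, the augmented contribution can be rearranged as a weighted sum of successive regressions, and direct proofs are available \cite{bang,qiu}. Baer et al.\ \cite{baer} give pathwise rearrangements in continuous time. The identity that makes the weights sum to one is classical; see \cite{rr} and \cite[Lemma 10.4]{tsiatis}.

For pairs, Datta et al.\ \cite{datta} proposed a doubly robust censored U-statistic, Zhang et al.\ \cite{zhang} studied Mann--Whitney effects for one survival time, and Huang et al.\ \cite{huang} studied win ratio regression. Pairwise estimands are bilinear in the two outcome distributions, a familiar fact that Liu et al.\ \cite{liu} use to build win estimators from augmented cell probabilities of ordinal endpoints. The adjustment for treatment assignment is of the kind developed by Mao \cite{mao} and, for clusters, by Chen and Li \cite{chenli}. The proof of Fang and Li follows the martingale approach. It reveals the complete event trajectory at time zero, uses the censoring martingale in this larger filtration to obtain a bias formula, and applies the formula twice. The second application requires the conditional expectation of the first correction given the history of the other member.

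In this article we replace these steps by two identities. The first writes the pair contribution as an integral against a product measure, so that no correction is nested in another. The second writes one participant's contribution as
\begin{equation}
w(c)q(c)-\int_0^c q(t)\,dw(t).
\label{eq:idea}
\end{equation}
Here $w$ is the working inverse censoring weight, $q(t)$ is the prediction at time $t$, and $c$ is the censoring time truncated at the restriction time, even if the participant dies first. The upper limit $c$ is therefore independent of the outcome, and we can hold either one fixed while averaging over the other. Each case of double robustness then takes a few lines. Expression \eqref{eq:idea} is a continuous-time relative of the rearrangements just cited; our contribution is the proof built on it. No earlier double robustness result is used, and the only limit theorem cited for consistency is the law of large numbers for U-statistics. Table \ref{tab:compare} compares the two proofs.

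\begin{table}[t]
\centering
\caption{Steps in the two proofs of double robustness.}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step} & \textbf{Fang and Li \cite{fangli}} & \textbf{This article}\\
\midrule
One participant & Enlarged filtration, martingale integral, and product bias formula & Condition \eqref{eq:idea} on the outcome or on the censoring time\\
\addlinespace
A pair & Induced regression of the first correction, and a second bias formula & Product of two independent measures\\
\addlinespace
Clusters & Participant-specific enlarged filtrations and martingales & The same argument, given the cluster's baseline record\\
\bottomrule
\end{tabularx}
\end{table}

Sections \ref{sec:irt} and \ref{sec:crt} state the results for IRTs and CRTs. Section \ref{sec:asymptotic} records the consequences for inference, and Section \ref{sec:discussion} discusses the scope of the argument. The proofs are in the appendices, with the main argument in Appendix \ref{app:irt}.

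\section{Double robustness in individual-randomized trials}
\label{sec:irt}

\subsection{Notation and estimands}

Participant $i=1,\ldots,n$ has baseline covariates $\bL_i$ and assignment $A_i\in\{0,1\}$. Under assignment $a$, the death time is $D_i(a)$, the nonfatal event times are $T_i^1(a),\ldots,T_i^Q(a)$, and the censoring time is $C_i(a)$. A nonfatal event that has not occurred by death has time $\infty$. For a fixed restriction time $\tau$, put
\[
\bY_i(a)=\{D_i(a),T_i^1(a),\ldots,T_i^Q(a)\}\wedge\tau,
\]
where the minimum is taken in each coordinate. Let $h$ be a measurable function of two such vectors with values in $[0,1]$. The estimand is
\[
\lambda=\E[h\{\bY_i(1),\bY_k(0)\}],\qquad i\ne k.
\]
Taking $h$ to be the indicator of a win, a loss, or a tie gives the estimands of \cite{fangli}, for any hierarchy and any indifference thresholds.

\begin{assumption}[Stable unit treatment values]
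\label{ass:sutva}
A participant's potential times are unaffected by the other assignments. The realized times are those under $A_i$, so $\bY_i=\bY_i(A_i)$ and $C_i=C_i(A_i)$.
\end{assumption}

\begin{assumption}[Random sampling]
\label{ass:iid}
The participant records, each consisting of $\bL_i$ and all potential times, are independent and identically distributed.
\end{assumption}

\begin{assumption}[Randomization]
\label{ass:rand}
Given all these records, the assignments are independent, and $A_i=a$ with known probability $\pi_a(\bL_i)\geq\epsilon_\pi>0$ for $a=0,1$.
\end{assumption}

\begin{assumption}[Covariate dependent censoring]
\label{ass:cens}
Given $\bL_i$, the time $C_i(a)$ is independent of $\bY_i(a)$. The function $t\mapsto\Prb\{C_i(a)\geq t\mid\bL_i\}$ is continuous and at least $\epsilon_C>0$ on $[0,\tau]$.
\end{assumption}

These follow from the standing assumptions in \cite[Section 2.1]{fangli}. We drop the index $i$ when only one participant is involved, and write $K_0(t)=\Prb(C\geq t\mid\bL,A)$. The outcome is resolved at $R=D\wedge\tau$, the first coordinate of $\bY$. Follow-up ends at $U=R\wedge C$, and $\Delta=\ind(R\leq C)$. The observation $O$ consists of $\bL$, $A$, $U$, $\Delta$, and the events through $U$. For $t\leq\tau$, the vector $\bY\wedge t$ records exactly the events before $t$, so we use it in place of a filtration. It determines $\bY$ when $t>R$ and when $t=\tau$.

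\subsection{Doubly robust estimation}
\label{sec:estimation}

The nuisance parameter $\eta$ specifies a censoring model and a joint outcome model in each arm, together with an arbitrary baseline pair regression $\mu$. For a participant at risk at $t$, the censoring model gives a cumulative hazard $\Lambda(t)$ and $K(t)=e^{-\Lambda(t)}$. The outcome model gives a probability distribution $F_t$ for $\bY$. Both $\Lambda(t)$ and $F_t$ are measurable functions of $(t,\bL,A,\bY\wedge t)$. Put
\[
W=\Delta/K(R),\qquad M(t)=\ind(U\leq t,\Delta=0)-\Lambda(t\wedge U).
\]
For participants $i$ and $k$, the three outcome regressions are
\begin{gather*}
Q_i(t;\by')=\int h(\by,\by')F_{i,t}(d\by),\qquad
Q_k(\by;s)=\int h(\by,\by')F_{k,s}(d\by'),\\
Q_{ik}(t,s)=\iint h(\by,\by')F_{i,t}(d\by)F_{k,s}(d\by').
\end{gather*}
The pair contribution of Fang and Li is
\begin{align}
\Gamma_{ik}={}&W_iW_kh(\bY_i,\bY_k)
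+W_k\int_0^{U_i}\frac{Q_i(t;\bY_k)}{K_i(t)}\,dM_i(t)
+W_i\int_0^{U_k}\frac{Q_k(\bY_i;s)}{K_k(s)}\,dM_k(s)\nonumber\\
&+\int_0^{U_i}\!\!\int_0^{U_k}\frac{Q_{ik}(t,s)}{K_i(t)K_k(s)}\,dM_k(s)\,dM_i(t).
\label{eq:gamma}
\end{align}
For a symmetric kernel $g$, write $U_ng=\binom n2^{-1}\sum_{i<k}g(O_i,O_k)$ and $Pg=\E\{g(O_1,O_2)\}$. Their estimator is $\widehat\lambda=U_ng_{\widehat\eta}$, where $\widehat\eta$ is the fitted nuisance parameter, $g_\eta(O_i,O_k)=(G_{ik}+G_{ki})/2$, and
\begin{equation}
G_{ik}=\mu(\bL_i,\bL_k)+\frac{\ind(A_i=1,A_k=0)}{\pi_1(\bL_i)\pi_0(\bL_k)}\{\Gamma_{ik}-\mu(\bL_i,\bL_k)\}.
\label{eq:G}
\end{equation}

Let $\eta^*$ denote the limit of $\widehat\eta$. Working functions are evaluated at $\eta^*$ unless another value is shown. The censoring model is \emph{correct} if $K=K_0$ while the participant is at risk. The outcome model is \emph{correct} if $F_t$ is the true conditional distribution of $\bY$ given $(\bL,A,\bY\wedge t)$, calculated as in Section \ref{sec:working}. By Assumption \ref{ass:cens}, conditioning also on $C\geq t$ does not change this distribution.

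\begin{condition}[Working censoring model]
\label{cond:K}
At $\eta^*$, $K$ is continuous and nonincreasing, $K(0)=1$, and $K\geq\epsilon_K$ for a constant $\epsilon_K>0$.
\end{condition}

\begin{condition}[Nuisance estimation]
\label{cond:fit}
We have $\widehat\eta\to\eta^*$ in probability, $g_{\eta^*}$ is integrable, and one of the following holds:
\begin{enumerate}
\item[(a)] $\eta\mapsto Pg_\eta$ is continuous at $\eta^*$, and $(U_n-P)(g_{\widehat\eta}-g_{\eta^*})=\op(1)$;
\item[(b)] $\eta$ is finite dimensional, and near $\eta^*$ the kernel is continuous in $\eta$ and has an integrable envelope.
\end{enumerate}
\end{condition}

Condition \ref{cond:K} is imposed in \cite[Appendix A.2]{fangli}. It concerns only the limit, so fitted hazards may have jumps. The continuity and uniform law assumed in \cite[Appendix A.3]{fangli} imply (a). The CRT conditions in \cite[Appendix C.10]{fangli} imply (b) for finite-dimensional models and (a) for function-valued ones.

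To analyze \eqref{eq:gamma}, attach to each participant the signed measure
\begin{equation}
\cA=W\delta_{\bY}+\int_0^U\frac{F_t}{K(t)}\,dM(t),
\label{eq:A}
\end{equation}
where $\delta_{\bY}$ is the point mass at $\bY$, and write $\cA(f)=\int f\,d\cA$. Since $d(1/K)=d\Lambda/K$, its total variation is at most $2/\epsilon_K$. Multiplying the two terms of $\cA_i$ by the two terms of $\cA_k$ produces the four terms of \eqref{eq:gamma}. Thus
\begin{equation}
\Gamma_{ik}=\iint h(\by,\by')\,\cA_i(d\by)\,\cA_k(d\by').
\label{eq:product}
\end{equation}

\begin{proposition}[Censoring adjustment]
\label{prop:one}
Under Assumptions \ref{ass:sutva} to \ref{ass:cens} and Condition \ref{cond:K}, let $f$ be bounded and measurable.
\begin{enumerate}
\item[(i)] In an arm with a correct censoring model, $\E\{\cA(f)\mid\bL,A,\bY\}=f(\bY)$.
\item[(ii)] In an arm with a correct outcome model, $\E\{\cA(f)\mid\bL,A,C\}=\E\{f(\bY)\mid\bL,A\}$.
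\end{enumerate}
In either case, $\E\{\cA(f)\mid\bL,A\}=\E\{f(\bY)\mid\bL,A\}$.
\end{proposition}

\begin{theorem}[Double robustness in IRTs]
\label{thm:irt}
Suppose that Assumptions \ref{ass:sutva} to \ref{ass:cens} and Conditions \ref{cond:K} and \ref{cond:fit} hold. If in each arm at least one of the two working models is correct, then $\widehat\lambda\to\lambda$ in probability.
\end{theorem}

Both results are proved in Appendix \ref{app:irt}. Theorem \ref{thm:irt} contains Theorem 2 of \cite{fangli}, which is stated with the same type of model correct in both arms.

\subsection{Specification of working models}
\label{sec:working}

No particular model family is needed. A misspecified outcome model may be any measurable family $F_t$. For a correct model, we use the usual version of the conditional distributions. Let $S_1,S_2,\ldots$ be the distinct event times before $\tau$ in increasing order, followed by $\tau$, and let $S_0=0$. Let $\xi_j$ consist of $\bL$, $A$, and the times and types of the events at $S_1,\ldots,S_j$. Then
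\begin{equation}
\int f\,dF_t=\frac{\E\{f(\bY)\ind(S_{j+1}\geq t)\mid\xi_j\}}{\Prb(S_{j+1}\geq t\mid\xi_j)},\qquad S_j<t\leq S_{j+1}.
\label{eq:version}
\end{equation}
For copula models these are the ratios in \cite[Appendix D.1]{fangli}. On each of the finitely many intervals, the numerator has bounded variation in $t$, and the denominator is monotone and almost surely positive. Hence $t\mapsto\int f\,dF_t$ has at most countably many discontinuities. This is the only property of the version that we use.

\section{Double robustness in cluster-randomized trials}
\label{sec:crt}

\subsection{Notation and estimands}

Now $i=1,\ldots,m$ indexes clusters, and $j=1,\ldots,N_i$ indexes the members of cluster $i$, who share the assignment $A_i$. The baseline record $\bL_i$ contains $N_i\geq1$ and all covariates of the cluster and its members. The observation $O_i$ collects the members' observations. Participant quantities carry the index $ij$.

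\begin{assumption}[Cluster sampling, randomization, and censoring]
\label{ass:crt}
Assumptions \ref{ass:sutva} to \ref{ass:rand} hold with clusters as the units, and $\nu=\E(N_i)<\infty$. Assumption \ref{ass:cens} holds for each pair $\{\bY_{ij}(a),C_{ij}(a)\}$, given the cluster record $\bL_i$.
\end{assumption}

This is implied by the assumptions in \cite[Section 3.1]{fangli} and places no restriction on dependence between members of a cluster. Fix $a\in\{0,1\}$, put $b=1-a$, and for $i\ne k$ define
\[
H_{ik}=\frac1{N_iN_k}\sum_{j=1}^{N_i}\sum_{\ell=1}^{N_k}h\{\bY_{ij}(a),\bY_{k\ell}(b)\}.
\]
The cluster-average estimand is $\lambda_C=\E(H_{ik})$. The individual-average estimand is $\lambda_I=\theta_I/\nu^2$, where $\theta_I=\E(N_iN_kH_{ik})$.

\subsection{Doubly robust estimation}

As in \cite{fangli}, the working models for participant $ij$ use $\bL_i$, $A_i$, and that participant's own history. Let $\Gamma_{ij,k\ell}$ be the contribution \eqref{eq:gamma} of participants $ij$ and $k\ell$. Put $\overline\Gamma_{I,ik}=\sum_{j,\ell}\Gamma_{ij,k\ell}$ and $\overline\Gamma_{C,ik}=\overline\Gamma_{I,ik}/(N_iN_k)$. For $v\in\{C,I\}$ and an arbitrary baseline regression $\mu_v$, let $g_{v,\eta}(O_i,O_k)=(G_{v,ik}+G_{v,ki})/2$, where
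\begin{equation}
G_{v,ik}=\mu_v(\bL_i,\bL_k)+\frac{\ind(A_i=a,A_k=b)}{\pi_a(\bL_i)\pi_b(\bL_k)}\{\overline\Gamma_{v,ik}-\mu_v(\bL_i,\bL_k)\}.
\label{eq:Gcrt}
\end{equation}
With $\widehat\nu=m^{-1}\sum_iN_i$, the estimators are
\[
\widehat\lambda_C=U_mg_{C,\widehat\eta},\qquad
\widehat\theta_I=U_mg_{I,\widehat\eta},\qquad
\widehat\lambda_I=\widehat\theta_I/\widehat\nu^{\,2}.
\]

\begin{theorem}[Mean of the pair contribution in CRTs]
\label{thm:pair}
Suppose that Assumption \ref{ass:crt} and Condition \ref{cond:K} hold, and that in each arm at least one of the two working models is correct. Then, for $i\ne k$,
\[
\E(\Gamma_{ij,k\ell}\mid\bL_i,\bL_k,A_i=a,A_k=b)=\E[h\{\bY_{ij}(a),\bY_{k\ell}(b)\}\mid\bL_i,\bL_k].
\]
The bound $K\geq\epsilon_K$ may be weakened to $K>0$ if the three integral terms in \eqref{eq:gamma}, with $|dM|$ in place of $dM$, have finite expectations.
\end{theorem}

\begin{theorem}[Double robustness in CRTs]
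\label{thm:crt}
Suppose that Assumption \ref{ass:crt} and Condition \ref{cond:K} hold, and that both kernels satisfy Condition \ref{cond:fit} with $m$ in place of $n$. If in each arm at least one of the two working models is correct, then $(\widehat\lambda_C,\widehat\theta_I,\widehat\lambda_I)\to(\lambda_C,\theta_I,\lambda_I)$ in probability.
\end{theorem}

These statements contain Theorems 4 and 5 of \cite{fangli}, and are proved in Appendix \ref{app:crt}. By continuous mapping, the estimated net benefit is consistent, as are the win ratio and win odds when their denominators are positive.

\section{Asymptotic properties}
\label{sec:asymptotic}

The limit distribution depends on double robustness only through its centering. We include it to show that Theorems 6 and 7 of \cite{fangli} also follow. This part of the argument is standard and is essentially theirs. An IRT is the case $N_i\equiv1$ and $a=1$.

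Let $\bm g_\eta$ stack the kernels $g_{C,\eta}$ and $g_{I,\eta}$ for wins and losses, and put $\bm\Psi(\eta)=P\bm g_\eta$. Let $\bm\vartheta$ stack the corresponding values of $\lambda_C$ and $\theta_I$, followed by $\nu$, and let $\widehat{\bm\vartheta}=(U_m\bm g_{\widehat\eta},\widehat\nu)$. The next condition is implied by those in \cite[Appendices C.2 and C.10]{fangli}.

\begin{condition}[Regular nuisance estimation]
\label{cond:clt}
Both $\bm g_{\eta^*}$ and $N_i$ are square integrable. We have $\|\widehat\eta-\eta^*\|=\Op(m^{-1/2})$ and $\widehat\eta-\eta^*=m^{-1}\sum_i\psi(O_i)+\op(m^{-1/2})$, with $\psi$ centered and square integrable. One of the following holds:
\begin{enumerate}
\item[(a)] $\bm\Psi$ is Fr\'echet differentiable at $\eta^*$, and $(U_m-P)(\bm g_{\widehat\eta}-\bm g_{\eta^*})=\op(m^{-1/2})$;
\item[(b)] $\eta$ is finite dimensional, and near $\eta^*$ the kernel has a continuous derivative $\dot{\bm g}_\eta$ with an integrable envelope.
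\end{enumerate}
\end{condition}

Write $\dot{\bm\Psi}$ for the derivative of $\bm\Psi$ at $\eta^*$, put $\bm d_i=\dot{\bm\Psi}[\psi(O_i)]$, and let $\widehat{\bm d}_i$ be an estimate of $\bm d_i$. Put $\overline{\bm g}(o)=\E\{\bm g_{\eta^*}(o,O_2)\}$ and $\widehat{\bm g}_i=(m-1)^{-1}\sum_{k\ne i}\bm g_{\widehat\eta}(O_i,O_k)$. The influence contributions and their estimates are
\[
\bm\chi_i=\bigl(2\{\overline{\bm g}(O_i)-\bm\Psi(\eta^*)\}+\bm d_i,\ N_i-\nu\bigr),\qquad
\widehat{\bm\chi}_i=\bigl(2\{\widehat{\bm g}_i-U_m\bm g_{\widehat\eta}\}+\widehat{\bm d}_i,\ N_i-\widehat\nu\bigr).
\]

\begin{theorem}[Asymptotic normality and variance estimation]
\label{thm:clt}
Suppose that Assumption \ref{ass:crt} and Conditions \ref{cond:K} and \ref{cond:clt} hold, and that in each arm at least one of the two working models is correct. Then $\sqrt m(\widehat{\bm\vartheta}-\bm\vartheta)\xrightarrow{d}\mathrm N(\bm0,\bm\Sigma)$, where $\bm\Sigma=\operatorname{Var}(\bm\chi_i)$, and the individual-average estimators are jointly asymptotically normal. If also $U_m\|\bm g_{\widehat\eta}-\bm g_{\eta^*}\|^2=\op(1)$ and $m^{-1}\sum_i\|\widehat{\bm d}_i-\bm d_i\|^2=\op(1)$, then the sample covariance and the sample second moment matrix of the $\widehat{\bm\chi}_i$ converge to $\bm\Sigma$ in probability.
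\end{theorem}

Appendix \ref{app:clt} contains the proof.

\section{Discussion}
\label{sec:discussion}

The proof uses nothing about the clinical hierarchy beyond the boundedness of $h$. It also explains two features of the estimator. The double integral in \eqref{eq:gamma} is the term that completes the product \eqref{eq:product}. Deriving all three regressions from the same outcome models is what allows the four terms to factor.

The two cases of robustness hold for different reasons. A correct censoring model removes the bias for each fixed outcome, whereas a correct outcome model removes it for each fixed censoring time. The second statement uses the independence of $C$ and $\bY$ given baseline information, which Fang and Li assume. Working hazards may depend on the event history, but we make no claim when the true censoring hazard does; that setting is covered for one participant by \cite{sandqvist}. We have not revisited the efficiency bounds or the fixed-allocation designs treated in the appendices of \cite{fangli}.

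\appendix

\section{Individual-randomized trials}
\label{app:irt}

\subsection{Censoring adjustment}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Condition on $\bL$ and $A$ throughout, so that $C$ and $\bY$ are independent. Put
\[
B=f(\bY),\qquad q(t)=\int f\,dF_t,\qquad w=1/K,\qquad c=C\wedge\tau.
\]
Definition \eqref{eq:A} does not use $q(t)$ for $t>R$ or $t=\tau$. At these times $\bY\wedge t$ determines $\bY$, and we set $q(t)=B$. It does not use $K$ after follow-up ends either, so we take $K=K_0$ on $[0,\tau]$ in case (i) and keep $K$ constant after $R$ in case (ii). Then, almost surely,
\begin{equation}
\cA(f)=w(c)q(c)-\int_0^cq\,dw.
\label{eq:key}
\end{equation}
If $C<R$, this is the definition, because $dw=w\,d\Lambda$. If $C\geq R$, the definition gives $w(R)B-\int_0^Rq\,dw$, and replacing $R$ by $c$ adds $B\{w(c)-w(R)\}$ to both terms. In this case $q(c)=B$ outside the null event $\{C=R<\tau\}$.

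(i) Here $w=1/K_0$ is not random. We claim that every bounded measurable function $\varphi$ on $[0,\tau]$ satisfies
\[
\E\Bigl\{w(c)\varphi(c)-\int_0^c\varphi\,dw\Bigr\}=\varphi(\tau).
\]
Both sides integrate $\varphi$ against a finite signed measure, so it suffices to check $\varphi=\ind_{[s,\tau]}$ for $0\leq s\leq\tau$. The expression in braces is then $\ind(C\geq s)/K_0(s)$, which has mean one. Now hold $\bY$ fixed and take $\varphi=q$. By \eqref{eq:key}, $\E\{\cA(f)\mid\bY\}=q(\tau)=B$.

(ii) Hold $C$ fixed. We have $q(t)=\E(B\mid\bY\wedge t)$, and the path of $w$ through $t$ is a function of $\bY\wedge t$. By the tower property, replacing $q$ by $B$ does not change the mean of
\[
w(c)q(c)-\sum_{u=1}^pq(t_u)\{w(t_u)-w(t_{u-1})\},\qquad t_u=uc/p.
\]
After the replacement the expression telescopes to $w(0)B=B$, so its mean is $\E(B)$. As $p\to\infty$, it converges boundedly to \eqref{eq:key}, because $w$ is continuous, nondecreasing, and bounded, and $q$ is bounded with at most countably many discontinuities. Hence $\E\{\cA(f)\mid C\}=\E(B)$.
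\end{proof}

\subsection{Double robustness}

We use Hoeffding's law of large numbers \cite[Section 5.4, Theorem A]{serfling}: for independent and identically distributed observations and an integrable symmetric kernel $g$, $U_ng\to Pg$ almost surely.

\begin{proof}[Proof of Theorem \ref{thm:irt}]
Condition on $\bL_i$, $\bL_k$, $A_i=1$, and $A_k=0$. The pairs $(\bY_i,C_i)$ and $(\bY_k,C_k)$ are then independent. By randomization, the conditional law $P_i$ of $\bY_i$ is that of $\bY_i(1)$ given $\bL_i$, and the conditional law $P_k$ of $\bY_k$ is that of $\bY_k(0)$ given $\bL_k$. With participant $k$ held fixed, apply Proposition \ref{prop:one} to participant $i$ and the bounded function $\int h(\cdot,\by')\cA_k(d\by')$. Then apply it to participant $k$ and $\int h(\by,\cdot)P_i(d\by)$. By \eqref{eq:product}, the conditional mean of $\Gamma_{ik}$ is
\begin{equation}
\E\iint h\,d\cA_i\,d\cA_k=\E\iint h\,dP_i\,d\cA_k=\iint h\,dP_i\,dP_k.
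\label{eq:pairmean}
\end{equation}
Given only $\bL_i$ and $\bL_k$, the event $\{A_i=1,A_k=0\}$ has probability $\pi_1(\bL_i)\pi_0(\bL_k)$. Thus $\mu$ cancels from the conditional mean of \eqref{eq:G}, leaving $\E[h\{\bY_i(1),\bY_k(0)\}\mid\bL_i,\bL_k]$. Hence $Pg_{\eta^*}=\lambda$, and $U_ng_{\eta^*}\to\lambda$ by the law of large numbers.

It remains to show that $U_n(g_{\widehat\eta}-g_{\eta^*})=\op(1)$. This is immediate under Condition \ref{cond:fit}(a). Under (b), put $\omega_\rho=\sup_{\|\eta-\eta^*\|\leq\rho}|g_\eta-g_{\eta^*}|$. Markov's inequality gives
\begin{equation}
\Prb\{|U_n(g_{\widehat\eta}-g_{\eta^*})|>\epsilon\}\leq\Prb(\|\widehat\eta-\eta^*\|>\rho)+P\omega_\rho/\epsilon.
\label{eq:markov}
\end{equation}
Let $n\to\infty$ and then $\rho\downarrow0$, noting that $P\omega_\rho\to0$ by dominated convergence.
\end{proof}

\section{Cluster-randomized trials}
\label{app:crt}

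\begin{proof}[Proof of Theorem \ref{thm:pair}]
The proof of Proposition \ref{prop:one} involves only the conditional law of one pair $(\bY,C)$. It therefore applies to participant $ij$ given $(\bL_i,A_i)$. Participants $ij$ and $k\ell$ belong to independent clusters, so \eqref{eq:pairmean} applies to them in arms $a$ and $b$. This is the first assertion.

For the last assertion, replace each $K$ by $\max(K,\epsilon)$, where $0<\epsilon\leq\epsilon_C$. Correct models remain correct, so the identity holds for the modified contribution. Let $\epsilon\downarrow0$, using monotone convergence for the first term of \eqref{eq:gamma} and dominated convergence for the other three.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crt}]
The cluster sizes are part of the baseline records, so the identity in Theorem \ref{thm:pair} can be averaged or summed over $j$ and $\ell$. As before, $\mu_v$ cancels from the conditional mean of \eqref{eq:Gcrt}. Therefore
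\begin{equation}
Pg_{C,\eta^*}=\lambda_C,\qquad Pg_{I,\eta^*}=\theta_I.
\label{eq:center}
\end{equation}
The law of large numbers and the last paragraph of the proof of Theorem \ref{thm:irt} give the consistency of $\widehat\lambda_C$ and $\widehat\theta_I$. That of $\widehat\lambda_I$ follows because $\widehat\nu\to\nu\geq1$.
\end{proof}

\section{Asymptotic properties}
\label{app:clt}

We use Hoeffding's projection theorem \cite[Theorem 12.3]{vdv}: a square integrable symmetric kernel $g$, with $\overline g(o)=\E\{g(o,O_2)\}$, satisfies $U_mg-Pg=2m^{-1}\sum_i\{\overline g(O_i)-Pg\}+\op(m^{-1/2})$.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We first show that
\[
U_m(\bm g_{\widehat\eta}-\bm g_{\eta^*})=\dot{\bm\Psi}[\widehat\eta-\eta^*]+\op(m^{-1/2}).
\]
Under Condition \ref{cond:clt}(a), this follows from the definition of the derivative. Under (b), with probability tending to one, the left side equals $\{\int_0^1U_m\dot{\bm g}_{\eta^*+t(\widehat\eta-\eta^*)}\,dt\}(\widehat\eta-\eta^*)$. The argument for \eqref{eq:markov}, applied to $\dot{\bm g}$, and the law of large numbers show that the matrix in braces converges in probability to $P\dot{\bm g}_{\eta^*}=\dot{\bm\Psi}$.

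Combining this expansion with the projection theorem and \eqref{eq:center} gives
\[
\widehat{\bm\vartheta}-\bm\vartheta=\frac1m\sum_{i=1}^m\bm\chi_i+\op(m^{-1/2}).
\]
The central limit theorem gives the normal limit. The delta method for $(\theta,\nu)\mapsto\theta/\nu^2$ gives the individual-average result.

For the variance, let $\widetilde{\bm g}_i$ be $\widehat{\bm g}_i$ with $\eta^*$ in place of $\widehat\eta$. Given $O_i$, it is an average of $m-1$ independent terms with mean $\overline{\bm g}(O_i)$. This fact and Jensen's inequality give, respectively,
\[
\E\|\widetilde{\bm g}_i-\overline{\bm g}(O_i)\|^2\leq\frac{P\|\bm g_{\eta^*}\|^2}{m-1},\qquad
\frac1m\sum_i\|\widehat{\bm g}_i-\widetilde{\bm g}_i\|^2\leq U_m\|\bm g_{\widehat\eta}-\bm g_{\eta^*}\|^2.
\]
Together with the hypotheses and the consistency of $\widehat{\bm\vartheta}$, these bounds yield $m^{-1}\sum_i\|\widehat{\bm\chi}_i-\bm\chi_i\|^2=\op(1)$. By the Cauchy--Schwarz inequality, the first two sample moments of the $\widehat{\bm\chi}_i$ have the same limits as those of the $\bm\chi_i$, namely $\bm0$ and $\bm\Sigma$.
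\end{proof}

\end{document}
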